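\documentclass[12pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\x}{\mathbf x}
\newcommand{\uu}{\mathbf u}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\vv}{\mathbf v}
\newcommand{\nn}{\mathbf n}
\newcommand{\Mb}{\mathsf M}
\newcommand{\Zb}{\mathsf Z}
\newcommand{\Xb}{\mathsf X}
\newcommand{\Ub}{\mathsf U}
\newcommand{\XX}{\mathcal X}
\newcommand{\UU}{\mathcal U}
\newcommand{\YY}{\mathcal Y}
\newcommand{\GG}{\mathcal G}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\PP}{\mathcal P}
\newcommand{\MM}{\mathcal M}
\newcommand{\FF}{\mathcal F}
\newcommand{\EE}{\mathcal E}
\newcommand{\TT}{\mathcal T}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\interior}{int}

\newtheorem{thm}{Theorem}
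\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{exmp}{Example}
\newtheorem*{rem}{Remark}

\title{Exact concave tents:\\ a classification of the sets and cuts for which\\ the conic tent is the concave envelope}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gabl constructs concave tents of robust quadratic objectives from a semidefinite constraint, constraints on the lifted feasible set and the lifted uncertainty set, and cuts on the products of decision and uncertainty variables. We determine all compact sets and all families of cuts for which this construction returns the concave envelope for every choice of the objective data. First, the cuts must describe the bilinear hull of the two sets on their own: the semidefinite constraint never completes an incomplete description. This strengthens the theorem of Aubrun, Lami, Palazuelos and Pl\'avala on tensor products of cones. Second, each of the two sets must be an ellipsoid, the boundary of an ellipsoid, or the vertex set of a simplex. Third, one of their convex hulls must be a simplex, with a single exception: the product of two ellipses. Together these conditions are also sufficient. Equivalently, we characterize the Cartesian products whose quadratic moment matrices can be recognized from positive semidefiniteness and their three blocks.
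\end{abstract}
\noindent{\bf Keywords:} Concave Envelopes, Conic Optimization, Robust Optimization, Convex Hulls

\section{Introduction}
We study the robust problem
\begin{equation}\label{eq:problem}
\min_{\x\in\XX}f(\x),\qquad f(\x):=\max_{\uu\in\UU}F(\x,\uu),
\end{equation}
where $\XX\subseteq\R^n$ and $\UU\subseteq\R^q$ are compact and
\[
F(\x,\uu)=\x\T\mathsf A\x+2\mathbf a\T\x+2\uu\T\mathsf B\x+\uu\T\mathsf C\uu+2\mathbf c\T\uu .
\]
A \emph{concave tent} of $f$ is a concave function on $\conv(\XX)$ that coincides with $f$ on $\XX$. The notion is due to Gabl \cite{gabl} and specializes the concave extensions of \cite{crama,ts}. Gabl obtains tents by writing $F$ as a linear function of the matrix
\begin{equation}\label{eq:M}
\Mb=\begin{bmatrix}1&\bar\uu\T&\bar\x\T\\ \bar\uu&\Ub&\Psi\T\\ \bar\x&\Psi&\Xb\end{bmatrix}
\end{equation}
and maximizing it, for fixed $\bar\x$, over a convex relaxation of $\GG(\UU\times\XX)$. Here
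\[
\GG(\YY):=\conv\left\{\begin{bmatrix}1\\ \y\end{bmatrix}\begin{bmatrix}1\\ \y\end{bmatrix}\T\colon \y\in\YY\right\}.
\]
The set $\GG(\UU\times\XX)$ itself yields the smallest tent, which is the concave envelope $\hat f$ of $f$ over $\XX$ \cite[Theorem 13]{gabl}. Since this set is rarely available, \cite[Section 5.4]{gabl} proposes to assemble a relaxation from the two factors. One starts with
\[
\CC_1:=\{\Mb\succeq0\colon (\bar\x,\Xb)\in\GG(\XX),\ (\bar\uu,\Ub)\in\GG(\UU)\}
\]
and adds valid cuts on $(\bar\x,\bar\uu,\Psi)$. In \cite[Example 1]{gabl} this already produces the concave envelope. We ask how far that phenomenon extends. \emph{For which sets $\XX$ and $\UU$, and for which cuts, is the assembled tent the concave envelope for every $F$?}

Individual cases are known from quadratic optimization. The usual cuts multiply a constraint on $\x$ by a constraint on $\uu$, as in the reformulation-linearization technique \cite{sa} and its conic extensions \cite{sz,zhen}. With the semidefinite constraint, such products give the exact hull for a square but not for a cube \cite{ab}. They also give it for a ball cut by two parallel hyperplanes \cite{ba13}. For two balls there are stronger cuts, namely the Kronecker constraint \cite{kron} and Hildebrand's description of the bilinear hull \cite{hild}. Burer and Anstreicher \cite{ba26} recently combined the latter with $\CC_1$, with a guarantee of exactness for bilinear objectives. These results treat prescribed sets. A classification is known for the semidefinite constraint alone on real projective varieties \cite{bsv}, but we know of none for the present question.

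The closest general result is the solution of Barker's conjecture by Aubrun, Lami, Palazuelos and Pl\'avala \cite{alpp}. In our terms, it says that the product cuts describe the bilinear hull if and only if $\conv(\XX)$ or $\conv(\UU)$ is a simplex. It has been applied to affine decision rules in \cite{recourse}. It does not settle our question, even for bilinear $F$, because $\CC_1$ might remove all the points that the product cuts fail to remove. The test provided by $\CC_1$ is an analogue of the covariance matrix criterion of entanglement theory \cite{cmc}, and its dual certificates are special cases of the maps studied in \cite{alm}.

\section{Contribution}
We answer the question for all compact sets and all convex families of cuts.
\begin{itemize}
\item We show that a family of cuts which does not describe the bilinear hull still fails to describe it after $\CC_1$ is added (Theorem~\ref{thm:cuts}). Hence the conclusion of \cite{alpp} persists in the presence of the semidefinite constraint and the exact hulls of both factors.
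\item We show that a factor can be combined exactly with a single binary variable only if it is an ellipsoid, the boundary of an ellipsoid, or the vertex set of a simplex (Theorem~\ref{thm:split}). No convexity, smoothness or semialgebraicity is assumed.
\item We find exactly one exact pair in which neither convex hull is a simplex, namely two ellipses (Propositions~\ref{prop:disc} and~\ref{prop:torus}).
\item We combine these results into the classification (Theorem~\ref{thm:main}). We also treat objectives that are affine in the uncertainty (Theorem~\ref{thm:affine}).
\end{itemize}

\subsection{Notation}
Vectors are bold, sets are calligraphic, and $\|\cdot\|$ is the Euclidean norm. As in \cite{gabl}, $(\bar\x,\Xb)$ and $(\bar\uu,\Ub)$ abbreviate the corresponding principal submatrices of \eqref{eq:M}.

A \emph{quadratic} is a polynomial of degree at most two. It is \emph{biaffine} if it is affine in $\x$ and in $\uu$ separately. We read \eqref{eq:M} as a linear functional $p\mapsto\Mb[p]$ on quadratics, with $\Mb[1]=1$, $\Mb[\x]=\bar\x$, $\Mb[\x\uu\T]=\Psi$, and so on. Thus $\Mb\succeq0$ means that $\Mb$ is nonnegative on squares of affine functions. The \emph{bilinear block} $\Zb=(\bar\x,\bar\uu,\Psi)$ is the restriction of $\Mb$ to biaffine functions.

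A \emph{measure} is a finitely supported probability measure, and $\delta_\y$ is the point mass at $\y$. A measure \emph{represents} $\Mb$ if $\Mb$ is its moment matrix. So $\GG(\YY)$ consists of the matrices represented by measures on $\YY$.

An \emph{ellipsoid} is the image of a closed unit ball under an injective affine map, so segments are ellipsoids. A \emph{spheroid} is the relative boundary of an ellipsoid, and an \emph{ellipse} is a spheroid that spans a plane. For the unit ball $\mathcal B$ and its boundary we use the standard formulas \cite{sz}
\begin{equation}\label{eq:ball}
\GG(\mathcal B)=\{(\bar\uu,\Ub)\succeq0\colon\tr\Ub\le1\},\qquad
\GG(\partial\mathcal B)=\{(\bar\uu,\Ub)\succeq0\colon\tr\Ub=1\}.
\end{equation}

\section{Cut sets, exact pairs, and quadratic faces}
Every set is considered in its own affine hull. Apart from excluding singletons, the following is therefore only a choice of coordinates.

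\begin{asm}
The sets $\XX\subseteq\R^n$ and $\UU\subseteq\R^q$ are compact and affinely span their spaces, and $n,q\ge1$.
\end{asm}

The \emph{bilinear hull} is
\[
\HH:=\conv\{(\x,\uu,\x\uu\T)\colon\x\in\XX,\ \uu\in\UU\}.
\]
It depends only on the convex hulls of the two sets. It has nonempty interior, since no nonzero biaffine function vanishes on $\XX\times\UU$.

\begin{defn}
A \emph{cut set} is a closed convex set $\MM\supseteq\HH$ of bilinear blocks, all of which satisfy $\bar\x\in\conv(\XX)$ and $\bar\uu\in\conv(\UU)$. For $\bar\x\in\conv(\XX)$ we put
\[
\CC(\MM):=\{\Mb\in\CC_1\colon\Zb\in\MM\},\qquad
g_\MM(\bar\x):=\max\{\Mb[F]\colon\Mb\in\CC(\MM),\ \Mb[\x]=\bar\x\}.
\]
\end{defn}

The condition on $\bar\x$ and $\bar\uu$ costs nothing, as $\CC_1$ implies it. The strongest cut set is $\HH$. The \emph{product cuts} form the cut set
\[
\PP:=\{\Zb\colon\Zb[a(\x)b(\uu)]\ge0\text{ for all affine $a\ge0$ on $\XX$ and $b\ge0$ on $\UU$}\}.
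\]
They imply the second-order cone constraints of \cite[Corollary 17]{gabl}.

If $\UU$ is convex and $\XX$ lies on a spheroid, then $g_\MM$ is the tent of \cite[Theorem 8]{gabl} for the set $\CC(\MM)$. In general it is a concave overestimator of $f$ on $\XX$, and our question still makes sense.

\begin{lem}\label{lem:reduce}
Let $\mathcal Q$ be a linear space of quadratics that contains the biaffine functions. Then $g_\MM=\hat f$ for all $F\in\mathcal Q$ if and only if every $\Mb\in\CC(\MM)$ agrees on $\mathcal Q$ with a measure on $\XX\times\UU$.
\end{lem}
\begin{proof}
The value $\hat f(\bar\x)$ is the maximum of $\int F\,d\mu$ over measures $\mu$ on $\XX\times\UU$ under which $\x$ has mean $\bar\x$. Their moment matrices lie in $\CC(\MM)$. Hence $\hat f\le g_\MM$, with equality under the stated condition. If some $\Mb$ violates the condition, separation gives $F\in\mathcal Q$ with $g_\MM(\bar\x)\ge\Mb[F]>\max_{\XX\times\UU}F\ge\hat f(\bar\x)$.
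\end{proof}

\begin{defn}
The pair $(\XX,\UU)$ is \emph{exact} if $\CC(\HH)=\GG(\UU\times\XX)$. A set is \emph{elementary} if it is an ellipsoid, a spheroid, or affinely independent.
\end{defn}

Exactness says that a positive semidefinite matrix has a representing measure as soon as each of its three blocks has one. It is symmetric in the two sets and invariant under affine changes of coordinates in each.

\begin{exmp}
Let $\XX=\{-1,1\}^2$, $\UU=[-1,1]$ and $F=-x_1x_2-u(x_1+x_2)$. Then $f=1$ on $\XX$, so $\hat f=1$. The matrix with zero means, unit variances and all correlations equal to $-1/2$ lies in $\CC(\HH)$. Hence $g_\MM(0)\ge3/2$ for every cut set. What is missing is a classical triangle inequality, which couples $\Psi$ with $\Xb$.
\end{exmp}

A \emph{quadratic face} of a compact set $\YY$ is a nonempty subset obtained from $\YY$ in finitely many steps of the following kind: take a quadratic that is nonnegative on the current set, and pass to its zeros in that set. Nonempty sections by affine subspaces are quadratic faces. So are the two outermost points of $\YY$ on a line through two of its points.

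\begin{lem}\label{lem:faces}
A measure on $\YY$ that has the same moment matrix as a measure on a quadratic face $\FF$ is supported on $\FF$. If $(\XX,\UU)$ is exact, then so is every pair $(\XX',\UU')$ of quadratic faces with at least two points each.
\end{lem}
\begin{proof}
Each quadratic used to define $\FF$ has integral zero, which confines the support step by step. For the second claim, a functional in $\CC(\HH)$ for $(\XX',\UU')$ defines one for $(\XX,\UU)$, by restricting quadratics to the smaller affine hulls. It has a representing measure on $\XX\times\UU$. By the first claim, the marginals of this measure are supported on $\XX'$ and $\UU'$.
\end{proof}

\section{The semidefinite constraint cannot replace cuts}
We first identify the cut sets that can give the envelope. The key fact is that a biaffine inequality implied by $\CC_1$ is a squared Euclidean distance.

\begin{lem}\label{lem:distance}
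Let $w$ be biaffine with $\Mb[w]\ge0$ for all $\Mb\in\CC_1$. Then there are maps $P$ and $R$ from $\XX$ and $\UU$ into a Euclidean space such that $w(\x,\uu)=\|P(\x)-R(\uu)\|^2$ on $\XX\times\UU$.
\end{lem}
\begin{proof}
The conic hull of $\CC_1$ is the intersection of the semidefinite cone with the two cones that constrain a principal block to the conic hull of $\GG(\XX)$ or $\GG(\UU)$. Take measures representing relative interior points of $\GG(\XX)$ and $\GG(\UU)$. Their covariances are positive definite, so the moment matrix of their product lies in the relative interior of all three cones.

The dual of the intersection is therefore the sum of the duals \cite[Corollary 16.4.2]{rock}. This means
\[
w(\x,\uu)=\|\ell(\x)-m(\uu)\|^2+p(\x)+r(\uu)
\]
with affine maps $\ell,m$ and quadratics $p\ge0$ on $\XX$ and $r\ge0$ on $\UU$. Put $P=(\ell,\sqrt p,0)$ and $R=(m,0,\sqrt r)$.
\end{proof}

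Ptolemy's inequality now turns $w$ into a stronger valid inequality, which $\CC_1$ violates.

\begin{thm}\label{thm:cuts}
Let $\MM$ be a cut set. Then $g_\MM=\hat f$ for all biaffine $F$ if and only if $\MM=\HH$.
\end{thm}
\begin{proof}
Let $\mathcal R\supseteq\HH$ be the convex set of bilinear blocks of matrices in $\CC_1$. By Lemma~\ref{lem:reduce}, we must show that $\MM\cap\mathcal R=\HH$ implies $\MM=\HH$. Suppose that $\MM\cap\mathcal R=\HH\ne\MM$.

A segment from an interior point of $\HH$ to a point of $\MM\setminus\HH$ crosses the boundary of $\HH$ at some $\Zb^*\in\interior(\MM)$. Choose a nonzero biaffine $w\ge0$ on $\XX\times\UU$ with $\Zb^*[w]=0$. For any $\Zb\in\mathcal R$, the points of the segment $[\Zb^*,\Zb]$ near $\Zb^*$ lie in $\MM\cap\mathcal R=\HH$. Hence $\Zb[w]\ge0$, and Lemma~\ref{lem:distance} applies to $w$.

Represent $\Zb^*$ by a measure with atoms $(\x_k,\uu_k)$ and weights $\omega_k>0$. Since $w$ vanishes at the atoms, $P(\x_k)=R(\uu_k)=:\y_k$. The $\y_k$ are not all equal. Otherwise the nonnegative affine function $w(\cdot,\uu_1)$ would vanish at $\sum_k\omega_k\x_k$, which is interior to $\conv(\XX)$ because $\Zb^*\in\interior(\MM)$. It would then vanish identically, giving $P\equiv\y_1$. Likewise $R\equiv\y_1$, so $w=0$. After renumbering the atoms and scaling $w$, we may thus assume $\|\y_1-\y_2\|=1$.

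For $k=1,2$, define the affine functions
\[
a_k(\x):=w(\x,\uu_k)=\|P(\x)-\y_k\|^2,\qquad b_k(\uu):=w(\x_k,\uu)=\|R(\uu)-\y_k\|^2 .
\]
Ptolemy's inequality for the four points $P(\x),R(\uu),\y_1,\y_2$ reads $\sqrt{a_2b_1}\le\sqrt w+\sqrt{a_1b_2}$ on $\XX\times\UU$. By Minkowski's inequality,
\begin{equation}\label{eq:ptolemy}
\sqrt{\Zb[a_2b_1]}\le\sqrt{\Zb[w]}+\sqrt{\Zb[a_1b_2]}\qquad\text{for all }\Zb\in\HH,
\end{equation}
where all radicands are nonnegative. Note also that
\[
\Zb^*[a_2b_1]=\Zb^*[a_1b_2]=\sum_k\omega_k\|\y_k-\y_1\|^2\|\y_k-\y_2\|^2=:\kappa .
\]

For $0\le t<1/2$, put signed weights on the four points $(\x_j,\uu_k)$, $j,k\in\{1,2\}$:
\[
\pi_{11}=\pi_{22}=\tfrac12-2t^2,\qquad\pi_{12}=2t^2+t,\qquad\pi_{21}=2t^2-t .
\]
Both marginals are measures, with weights $\frac12\pm t$. The indicators of $\x=\x_1$ and of $\uu=\uu_1$ have variances and covariance all equal to $\frac14-t^2$. On the four points, every affine function is a combination of these indicators and a constant. So the moment matrix is positive semidefinite and lies in $\CC_1$. Its bilinear block $\Pi_t\in\mathcal R$ satisfies
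\[
\Pi_t[w]=4t^2,\qquad\Pi_t[a_2b_1]=2t^2+t,\qquad\Pi_t[a_1b_2]=2t^2-t .
\]

Fix $\varepsilon>0$ with $\varepsilon\kappa<1/4$ and set $\Zb_t:=(\Pi_t+\varepsilon\Zb^*)/(1+\varepsilon)\in\mathcal R$. Since $\Pi_0\in\HH$, we have $\Zb_0\in\interior(\MM)$. Thus $\Zb_t\in\MM\cap\mathcal R=\HH$ for small $t>0$, and \eqref{eq:ptolemy} gives
\[
\sqrt{\varepsilon\kappa+2t^2+t}\le2t+\sqrt{\varepsilon\kappa+2t^2-t}.
\]
Squaring and dividing by $2t$ yields $1\le2t+2\sqrt{\varepsilon\kappa+2t^2-t}$. As $t\downarrow0$, this contradicts $\varepsilon\kappa<1/4$.
\end{proof}

\begin{cor}\label{cor:product}
We have $g_\PP=\hat f$ for all biaffine $F$ if and only if $\conv(\XX)$ or $\conv(\UU)$ is a simplex. In that case $\PP=\HH$.
\end{cor}
\begin{proof}
The sets $\HH$ and $\PP$ are bases of the minimal and the maximal tensor product of the cones over $\conv(\XX)$ and $\conv(\UU)$. By \cite[Theorem A]{alpp}, these two tensor products of finite-dimensional proper cones coincide if and only if one of the cones has a simplex as its base. Now apply Theorem~\ref{thm:cuts}.
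\end{proof}

\section{Determining the exact pairs}
It remains to decide when the strongest cut set suffices. We first give a family of exact pairs. We then show that all factors of exact pairs are elementary, and finally examine the elementary pairs that are left.

\subsection{Pairs in which one convex hull is a simplex}
The following property of elementary sets allows us to distribute surplus covariance among conditional distributions.

\begin{lem}\label{lem:dilate}
Let $\UU$ be elementary and $(\bar\uu,\Ub)\in\GG(\UU)$. Let $\uu_i\in\conv(\UU)$ and weights $p_i>0$ satisfy
\[
\sum_ip_i=1,\qquad\sum_ip_i\uu_i=\bar\uu,\qquad\Sigma:=\Ub-\sum_ip_i\uu_i\uu_i\T\succeq0 .
\]
Then there are measures $\nu_i$ on $\UU$ with means $\uu_i$ such that $\sum_ip_i\nu_i$ represents $(\bar\uu,\Ub)$.
\end{lem}
\begin{proof}
A measure on an affinely independent set is determined by its mean, which settles that case. Let $\UU$ be the unit ball or the unit sphere, and put $\tau:=\sum_ip_i(1-\|\uu_i\|^2)$. Then $\tr\Sigma\le\tau$, with equality for the sphere. If $\tau=0$, take $\nu_i=\delta_{\uu_i}$. Otherwise \eqref{eq:ball} provides $\nu_i$ with mean $\uu_i$ and covariance $(1-\|\uu_i\|^2)\Sigma/\tau$. These covariances average to $\Sigma$.
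\end{proof}

The next statement is close to known exactness results \cite{ab,ba13,sz}. We give a direct proof.

\begin{prop}\label{prop:suff}
If $\XX$ is affinely independent or a segment, and $\UU$ is elementary, then $(\XX,\UU)$ is exact.
\end{prop}
\begin{proof}
Let $\Mb\in\CC(\HH)$. Suppose first that $\XX=\{\vv_0,\dots,\vv_n\}$ is affinely independent, with barycentric coordinates $\lambda_i(\x)$. Put $p_i:=\Mb[\lambda_i]$. Then $\Mb[\lambda_i^2]=p_i$ and $\Mb[\lambda_i\lambda_j]=0$ for $i\ne j$. If $p_i=0$, semidefiniteness gives $\Mb[\lambda_i\uu]=0$, and we omit this index. For the other indices, the product cuts give $\uu_i:=\Mb[\lambda_i\uu]/p_i\in\conv(\UU)$.

Applying $\Mb$ to the outer square of $\uu-\sum_i\lambda_i\uu_i$ shows that $\Ub-\sum_ip_i\uu_i\uu_i\T\succeq0$. With $\nu_i$ from Lemma~\ref{lem:dilate}, the measure $\sum_ip_i\,\delta_{\vv_i}\otimes\nu_i$ represents $\Mb$.

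By symmetry, it remains to treat $\XX=[0,1]$ with $\UU$ the unit ball or sphere. Write $X=\Mb[x^2]$. If $X=\bar x^2$, then $\Mb[x\uu]=\bar x\bar\uu$ and a product measure represents $\Mb$. Otherwise $0<\bar x<1$, and there is an affine map $L\colon\R\to\R^q$ with $\Mb[L]=\bar\uu$ and $\Mb[xL]=\Mb[x\uu]$. Applying $\Mb$ to the outer square of $\uu-L(x)$ gives $\Mb[LL\T]\preceq\Ub$.

Let $[\alpha,\beta]:=\{s\in[0,1]\colon\|L(s)\|\le1\}$, an interval that contains $\bar x$. We claim that
\begin{equation}\label{eq:interval}
\Mb[(x-\alpha)(\beta-x)]\ge0 .
\end{equation}
If $\alpha=0$, the product cuts place $L(X/\bar x)=\Mb[x\uu]/\bar x$ in the unit ball. As $X/\bar x\in[0,1]$, we get $X/\bar x\le\beta$, which is \eqref{eq:interval}. The case $\beta=1$ is symmetric. In the remaining case, $(x-\alpha)(\beta-x)$ is a positive multiple of $1-\|L(x)\|^2$, and $\Mb[1-\|L\|^2]\ge1-\tr\Ub\ge0$.

By \eqref{eq:interval} and the one-dimensional case of \eqref{eq:ball}, some measure $\sum_ip_i\delta_{s_i}$ on $[\alpha,\beta]$ represents $(\bar x,X)$. Apply Lemma~\ref{lem:dilate} with $\uu_i=L(s_i)$. Then $\sum_ip_i\,\delta_{s_i}\otimes\nu_i$ represents $\Mb$.
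\end{proof}

\subsection{Sets that can be paired with a binary variable}
We say that a compact set $\YY$ with at least two points \emph{splits} if $(\YY,\{0,1\})$ is exact. By Lemma~\ref{lem:faces}, both factors of an exact pair split, and so do all quadratic faces with at least two points of a set that splits.

We use this property in the following form. Let $\mu$ be a measure on $\YY$ with mean $\bar\y$ and covariance $\Sigma$. Let $\y_0,\y_1\in\conv(\YY)$ and $0<t<1$ satisfy
\begin{equation}\label{eq:split}
\bar\y=(1-t)\y_0+t\y_1,\qquad t(1-t)(\y_1-\y_0)(\y_1-\y_0)\T\preceq\Sigma .
\end{equation}
\emph{If $\YY$ splits, there are measures $\mu_0,\mu_1$ on $\YY$ with means $\y_0,\y_1$ such that $(1-t)\mu_0+t\mu_1$ has the moment matrix of $\mu$.} To see this, take the moment matrix of $(1-t)\delta_{(\y_0,0)}+t\delta_{(\y_1,1)}$ and increase the covariance of $\y$ to $\Sigma$. The result lies in $\CC(\HH)$. Now condition a representing measure on the binary variable.

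\begin{lem}\label{lem:section}
Suppose that $\YY$ splits.
\begin{enumerate}
\item[a)] Every quadratic face $\FF$ satisfies $\conv(\YY)\cap\aff(\FF)=\conv(\FF)$.
\item[b)] A line through two points of $\YY$ meets $\YY$ either in the whole chord that it cuts from $\conv(\YY)$, or in exactly the two endpoints of this chord.
\end{enumerate}
\end{lem}
\begin{proof}
For a), let $\mu$ be uniform on an affine basis of $\aff(\FF)$ chosen from $\FF$, and let $\y_1\in\conv(\YY)\cap\aff(\FF)$. The mean $\bar\y$ is relatively interior to $\conv(\FF)$, and $\Sigma$ is positive definite on the directions of $\aff(\FF)$. For small $t$, the point $\y_0=(\bar\y-t\y_1)/(1-t)$ therefore lies in $\conv(\FF)$, and \eqref{eq:split} holds. By Lemma~\ref{lem:faces}, the resulting $\mu_1$ is supported on $\FF$. So $\y_1\in\conv(\FF)$.

For b), the section of $\YY$ by the line contains the endpoints of the chord, by a). If it is not the whole chord, it has a gap $(\alpha,\beta)$ in some parameter $s$ of the line. The quadratic $(s-\alpha)(s-\beta)$ shows that $\{\alpha,\beta\}$ is a quadratic face. By a), the chord is $[\alpha,\beta]$.
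\end{proof}

\begin{lem}\label{lem:pyramid}
Let $\mathcal K\subseteq\R^k$ be the segment $[-1,1]$ if $k=1$, or the unit circle if $k=2$. Let $\YY$ be a compact subset of $\{(\mathbf s,h)\in\R^k\times[0,1]\colon\|\mathbf s\|\le1-h\}$ that contains $\mathcal K\times\{0\}$ and the apex $(0,1)$. Then $\YY$ does not split.
\end{lem}
\begin{proof}
Let $\mu$ put mass $1/2$ on the apex and spread the rest uniformly over the points $(\mathbf s,0)$ with all $s_i=\pm1/\sqrt2$. Then $s_1$ has variance $1/4$ and is uncorrelated with the other coordinates. So \eqref{eq:split} holds for $t=1/2$, $\y_0=(-\mathbf e_1/2,1/2)$ and $\y_1=(\mathbf e_1/2,1/2)$.

Consider $p=(1-h+s_1)(1-h-s_1)$. Both factors are nonnegative on $\YY$. The first vanishes at $\y_0$ and the second at $\y_1$. Hence $p$ has integral zero under every measure on $\YY$ with mean $\y_0$ or $\y_1$. But $\int p\,d\mu=1/4$.
\end{proof}

These two obstructions exclude everything except the elementary sets.

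\begin{thm}\label{thm:split}
A compact set with at least two points splits if and only if it is elementary.
\end{thm}
\begin{proof}
Sufficiency is contained in Proposition~\ref{prop:suff}. Let $\YY$ split and span $\R^d$. Choose coordinates in which the ellipsoid of least volume containing $\YY$ is the unit ball. The contact set $\EE:=\{\y\in\YY\colon\|\y\|=1\}$ is a quadratic face. By John's theorem \cite{john}, it carries a measure with mean zero and covariance $\mathsf I/d$, so it affinely spans $\R^d$. Hence $\EE$ splits, and Lemma~\ref{lem:section}\,a) gives $\conv(\EE)=\conv(\YY)$. In Steps 1--4 we apply the lemmas to $\EE$.

\emph{Step 1: a circle through four points of $\EE$ is contained in $\EE$.}
Otherwise the section of $\EE$ by the plane of the circle misses an open arc with distinct endpoints $\y_1,\y_2\in\EE$. Let $\y_3$ be a third point of the section. Multiply the affine functions that define the line through $\y_1,\y_2$ and the tangent at $\y_3$, both taken nonnegative on the section. This shows that $\{\y_1,\y_2,\y_3\}$ is a quadratic face. By Lemma~\ref{lem:section}\,a), the section lies in the triangle of these points, so it has no fourth point.

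\emph{Step 2: if $\EE$ is affinely dependent, it contains a circle.}
Take an affinely dependent subset of least cardinality, and write its dependency as
\[
\sum_{i\in I}\lambda_i\y_i=\sum_{j\in J}\lambda_j\y_j,\qquad\sum_{i\in I}\lambda_i=\sum_{j\in J}\lambda_j,
\]
with disjoint $I,J$ and positive coefficients. The points lie on a sphere, so $|I|,|J|\ge2$. Say $1,2\in I$, and let $\FF$ consist of the points of the subset other than $\y_1,\y_2$. By minimality, $\FF$ is affinely independent and equals $\EE\cap\aff(\FF)$.

The point $(\lambda_1\y_1+\lambda_2\y_2)/(\lambda_1+\lambda_2)$ lies in $\conv(\EE)\cap\aff(\FF)=\conv(\FF)$. Its barycentric coordinates indexed by $I\setminus\{1,2\}$ would be negative, so $|I|=2$. Likewise $|J|=2$. The four points are coplanar, and Step 1 applies.

\emph{Step 3: if $\EE$ contains a circle $\mathcal K$ and a point $\z$ outside its plane, it contains the $2$-sphere through both.}
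Let $\FF$ be the part of $\EE$ on this $2$-sphere. It is a section of $\EE$, so it splits. By Lemma~\ref{lem:pyramid}, it has a point outside $\mathcal K\cup\{\z\}$.

Project $\FF\setminus\{\z\}$ stereographically from $\z$ to a plane. The image contains a circle and a point $\vv$ not on that circle. By Step 1, it contains every line that it meets in three points. The secants of the circle through $\vv$ thus belong to the image, and they cover the open disc. The lines that meet this disc then cover the plane.

\emph{Step 4: $\EE$ is affinely independent or the whole unit sphere.}
If $\EE$ is dependent, let $\mathcal S\subseteq\EE$ be a sphere of largest dimension. By Step 2, $k:=\dim\aff(\mathcal S)\ge2$. Suppose that there is $\z\in\EE\setminus\mathcal S$, and let $\mathcal S'$ be the sphere of one dimension more through $\mathcal S$ and $\z$.

Stereographic projection of $\mathcal S'$ from $\z$ maps $\mathcal S$ to a hypersphere in $\R^k$. Each $2$-plane through its center corresponds to a $2$-sphere through $\z$ and a circle of $\mathcal S$. These planes cover $\R^k$, so Step 3 gives $\mathcal S'\subseteq\EE$, contrary to maximality. Thus $\EE=\mathcal S$. Since $\EE$ spans $\R^d$, it is the whole sphere.

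\emph{Step 5: if $\YY\ne\EE$, then $\YY$ is the unit ball.}
If $\EE$ is the whole sphere, every chord through a point of $\YY\setminus\EE$ has three points in $\YY$. By Lemma~\ref{lem:section}\,b), $\YY$ is the ball.

Otherwise $\conv(\YY)$ is a simplex with vertex set $\EE$, and $d\ge2$. Take $\y\in\YY\setminus\EE$ with the fewest nonzero barycentric coordinates. If there were three or more, the chord from one of the corresponding vertices through $\y$ would end in a point of $\YY\setminus\EE$ with fewer, by Lemma~\ref{lem:section}\,b). So $\y$ lies inside an edge, and the same lemma puts that whole edge in $\YY$. The section of $\YY$ by the plane through this edge and a third vertex contradicts Lemma~\ref{lem:pyramid}.
\end{proof}

\subsection{Pairs of ellipsoids and spheroids}
Both results of this subsection use projective transformations that preserve the unit circle. Such a map has the form $G(\x)=\nn(\x)/d(\x)$, with $\nn$ and $d$ affine and $\|\nn\|=d>0$ on the circle. It defines the biaffine function
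\begin{equation}\label{eq:w}
w(\x,\uu):=d(\x)-\nn(\x)\T\uu .
\end{equation}
On the torus $\TT:=\{(\x,\uu)\in\R^2\times\R^2\colon\|\x\|=\|\uu\|=1\}$ we have $w=\frac12d(\x)\|\uu-G(\x)\|^2$.

\begin{prop}\label{prop:disc}
Let $\UU$ be the unit circle, and let $\XX$ be the unit disc in $\R^2$ or the unit sphere in $\R^3$. Then $(\XX,\UU)$ is not exact.
\end{prop}
\begin{proof}
Let $\XX$ be the disc. Take $d=(5-3x_1)/4$ and $\nn=((5x_1-3)/4,\,x_2)$. Then $d^2-\|\nn\|^2=1-\|\x\|^2$, and $\|\nn\|\le d\le2$ on $\XX$. Therefore $w\ge d-\|\nn\|\ge(1-\|\x\|^2)/4$, that is,
\[
p:=4w-1+\|\x\|^2\ge0\quad\text{on }\XX\times\UU .
\]
The quadratic $p$ vanishes on the curve $\{(\x,G(\x))\colon\|\x\|=1\}$. This curve affinely spans $\R^4$, because $1,x_1,n_1/d,x_2,x_2/d$ are linearly independent on the circle, as one sees by separating the parts that are even and odd in $x_2$.

So some measure on the curve has a positive definite moment matrix. Decrease its entry $\Xb_{11}$ by a small $\varepsilon>0$. The new matrix $\Mb$ is positive definite and has the same bilinear block, so $\Mb\in\CC(\HH)$ by \eqref{eq:ball}. But $\Mb[p]=-\varepsilon$.

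For the sphere, extend $\Mb$ by a coordinate $x_3$ that has mean zero and variance $\varepsilon$ and is uncorrelated with all others. The extension lies in $\CC(\HH)$, by \eqref{eq:ball} and because the convex hull of the sphere contains the disc. The same $p$ shows that it has no representing measure.
\end{proof}

For two circles, the trace of $\Xb$ cannot be lowered in this way. The next lemma shows that there is no other obstruction. Its proof counts polynomials with prescribed double zeros, a method that goes back to Hilbert's work on nonnegative forms.

\begin{lem}\label{lem:zeros}
Let the quadratic $p$ be nonnegative and not identically zero on $\TT$, and let $\mathcal N\subseteq\TT$ be a finite set of its zeros. Then $\mathcal N$ lies in an affine hyperplane of $\R^4$, or in the zero set of a nonzero biaffine function that is nonnegative on $\TT$.
\end{lem}
\begin{proof}
Suppose first that no three points of $\mathcal N$ have both distinct $\x$-parts and distinct $\uu$-parts. By K\H{o}nig's matching theorem, two circles of the form $\{\x=\x_0\}$ or $\{\uu=\uu_0\}$ cover $\mathcal N$. Two circles of the same kind lie in a hyperplane. One of each kind form the zero set of $(1-\x_0\T\x)(1-\uu_0\T\uu)$.

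So let $\z_i=(\x_i,\uu_i)$, $i=1,2,3$, be three such points. Let $D$ be the affine bijection of $\R^2$ with $D(\x_i)=\uu_i$. Write $\theta$ and $\phi$ for the polar angles of $\x$ and $\uu$. On $\TT$, the quadratics are the real combinations of the functions $e^{\mathrm i(k\theta+l\phi)}$ with $|k|+|l|\le2$.

\emph{Case 1: $D$ is an isometry.}
Then $D$ preserves the unit circle, and we may assume that it is the identity. The nonnegative trigonometric polynomial $p(\theta,\theta)$ has degree at most two and three distinct zeros, so it vanishes. Thus $p$ vanishes to second order along $\theta=\phi$.

Group the terms of $p$ by $j=k+l$, writing $p=\sum_{j=-2}^2e^{\mathrm ij\phi}Q_j(e^{\mathrm i(\theta-\phi)})$. Each Laurent polynomial $Q_j$ has a double zero at $1$. It involves two consecutive powers for odd $j$, and three for even $j$. So $Q_{\pm1}=0$, and the others are determined up to scalars. It follows that
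\[
p=(1-\cos(\theta-\phi))\,r(\theta+\phi)
\]
for a nonzero, nonnegative trigonometric polynomial $r$ of degree at most one. Such an $r$ has at most one zero. Call it $2c$, with $c$ arbitrary if there is none. Then $\mathcal N$ lies in the hyperplane $\cos(\theta-c)=\cos(\phi-c)$.

\emph{Case 2: $D$ is not an isometry.}
Let $\mathcal V$ be the space of quadratics whose restrictions to $\TT$ vanish, together with their differentials, at $\z_1,\z_2,\z_3$. Each $v\in\mathcal V$ has Lagrange multipliers, $\nabla v(\z_i)=(\lambda_i\x_i,\mu_i\uu_i)$. The identity $v(\z_j)-v(\z_i)=\frac12(\nabla v(\z_i)+\nabla v(\z_j))\T(\z_j-\z_i)$ gives
\[
(\lambda_j-\lambda_i)\|\x_j-\x_i\|^2+(\mu_j-\mu_i)\|\uu_j-\uu_i\|^2=0,\qquad(i,j)=(1,2),(2,3),(3,1).
\]
These three equations are linearly independent. Indeed, for a dependency with coefficients $c_{ij}$, both $c_{ij}\|\x_j-\x_i\|^2$ and $c_{ij}\|\uu_j-\uu_i\|^2$ would be independent of $(i,j)$. The two triangles would be similar with equal circumradius, and $D$ would be an isometry.

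The multipliers therefore range over a space of dimension at most three. If they all vanish, then $v$ and its gradient vanish on the plane through the $\z_i$, so $v$ is a quadratic form in $\ell:=\uu-D(\x)\in\R^2$. Hence $\dim\mathcal V\le6$.

The projective transformations of the circle act transitively on ordered triples of distinct points. Choose $G=\nn/d$ with $G(\x_i)=\uu_i$. The function $w$ of \eqref{eq:w} belongs to $\mathcal V$. Moreover $d$ is not constant, for otherwise $G=D$ would be an affine map preserving the circle, hence an isometry.

The two components of $\nn-dD$ are linearly independent on the circle. Indeed, for $\vv\ne0$, the product $d\cdot\vv\T D$ has trigonometric degree exactly two, while $\vv\T\nn$ has degree at most one. These components are binary quartic forms in $\mathbf h(\theta):=(\cos\frac\theta2,\sin\frac\theta2)$, and they vanish at the angles $\theta_i$ of the $\x_i$. Thus, on the circle,
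\begin{equation}\label{eq:factor}
d\,(G-D)=\sigma(\theta)\,\mathsf K\mathbf h(\theta),\qquad\sigma(\theta):=\prod_{i=1}^3\sin\frac{\theta-\theta_i}2,
\end{equation}
with an invertible $2\times2$ matrix $\mathsf K$. On the curve $\uu=G(\x)$ we have $w=0$ and $\ell=G-D$. By \eqref{eq:factor}, $\ell$ takes a dense set of directions there, up to sign.

Consequently $w$ and the three quadratic monomials in $\ell$ are linearly independent on $\TT$. With $1-\|\x\|^2$ and $1-\|\uu\|^2$ they form a basis of $\mathcal V$. Since $p\in\mathcal V$, we get
\[
p=\ell\T\mathsf S\ell+\gamma w\quad\text{on }\TT
\]
for a symmetric matrix $\mathsf S$ and a scalar $\gamma$. Restriction to the curve shows that $\mathsf S\succeq0$.

Suppose that $\gamma<0$. Then $\|\uu-G(\x)\|\le K\|\uu-D(\x)\|$ on $\TT$ for some constant $K$. Taking for $\uu$ a point of the circle nearest to $D(\x)$, we obtain
\[
\|G(\x)-D(\x)\|\le(K+1)\,\bigl|1-\|D(\x)\|^2\bigr|\qquad\text{for }\|\x\|=1 .
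\]
The function $1-\|D(\x)\|^2$ is also a quartic form in $\mathbf h$ that vanishes at the $\theta_i$. So it equals $\sigma(\theta)\,\vv\T\mathbf h(\theta)$ for some $\vv$. By \eqref{eq:factor} and continuity, $\|\mathsf K\mathbf h\|$ is bounded by a multiple of $|\vv\T\mathbf h|$. This fails for $\mathbf h\perp\vv$.

Hence $\gamma\ge0$. If $\gamma>0$, then $w$ vanishes on $\mathcal N$. If $\gamma=0$, then $\mathsf S\ne0$ and $\mathsf S\ell=0$ on $\mathcal N$, so $\mathcal N$ lies in a hyperplane.
\end{proof}

\begin{prop}\label{prop:torus}
A pair of ellipses is exact.
\end{prop}
\begin{proof}
Take unit circles. The $15$-dimensional space of quadratics restricts to a $13$-dimensional space on $\TT$. So the affine hull of $\GG(\TT)$ is given by $\tr\Xb=\tr\Ub=1$, and it contains $\CC(\HH)$.

Suppose that $\Mb_1\in\CC(\HH)\setminus\GG(\TT)$, and let $\Mb_0$ be relatively interior to $\GG(\TT)$. Some $\Mb=(1-t)\Mb_0+t\Mb_1$ with $0<t<1$ lies on the relative boundary of $\GG(\TT)$. A supporting hyperplane gives a quadratic $p$ as in Lemma~\ref{lem:zeros} that vanishes on the atoms of a measure representing $\Mb$. By that lemma, $\Mb[v]=0$ for some nonzero $v$ that is the square of an affine function, or is biaffine and nonnegative on $\TT$. But $\Mb_0[v]>0$ and $\Mb_1[v]\ge0$, a contradiction.
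\end{proof}

\begin{rem}
For two circles, $\HH$ is described by a semidefinite constraint of order four \cite{hild}. Proposition~\ref{prop:torus} thus describes $\GG(\TT)$ by two semidefinite constraints, of orders five and four.
\end{rem}

\section{The classification and its consequences}
We can now answer the question from the introduction.

\begin{thm}\label{thm:main}
Let $\MM$ be a cut set. Then $g_\MM=\hat f$ for every quadratic $F$ if and only if $\MM=\HH$ and one of the following holds:
\begin{enumerate}
\item[a)] one of $\XX,\UU$ is affinely independent or a segment, and the other is an ellipsoid, a spheroid, or affinely independent;
\item[b)] both $\XX$ and $\UU$ are ellipses.
\end{enumerate}
The product cuts suffice in case a), and they do not suffice in case b).
\end{thm}
\begin{proof}
By Theorem~\ref{thm:cuts} and Lemma~\ref{lem:reduce}, equality holds for every $F$ if and only if $\MM=\HH$ and the pair is exact. The listed pairs are exact by Propositions~\ref{prop:suff} and~\ref{prop:torus}.

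Conversely, both factors of an exact pair split, so they are elementary by Theorem~\ref{thm:split}. If a) fails, both are ellipsoids or spheroids that span at least a plane. Each then has an ellipse as a quadratic face. If one of them is not itself an ellipse, it has a quadratic face that is affinely equivalent to the disc or to the sphere in $\R^3$. This contradicts Lemma~\ref{lem:faces} and Proposition~\ref{prop:disc}.

The last assertion follows from Corollary~\ref{cor:product}.
\end{proof}

The only convex elementary sets are the ellipsoids, and no ellipsoid lies on a spheroid. In the setting of \cite[Theorem 8]{gabl}, the list therefore reads as follows.

\begin{cor}
Let $\UU$ be convex and let $\XX$ lie on a spheroid. Some cut set makes the tent equal to the concave envelope for every $F$ if and only if $\XX$ is affinely independent and $\UU$ is an ellipsoid, or $\XX$ is the whole spheroid and $\UU$ is a segment.
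\end{cor}

In many robust models the uncertainty enters affinely, that is, $\mathsf C=0$. This allows more uncertainty sets, but no further feasible sets.

\begin{thm}\label{thm:affine}
Consider only objectives with $\mathsf C=0$.
\begin{enumerate}
\item[a)] If some cut set $\MM$ gives $g_\MM=\hat f$ for all of them, then $\XX$ is elementary.
\item[b)] Suppose that $\XX$ is not a segment. Then $g_\PP=\hat f$ for all of them if and only if $\XX$ is affinely independent, or $\XX$ is elementary and $\conv(\UU)$ is a simplex.
\end{enumerate}
\end{thm}
\begin{proof}
For a), choose an affine function $b$ and points $\uu_0,\uu_1\in\UU$ with $b(\UU)\subseteq[0,1]$ and $b(\uu_k)=k$. Let $\Mb$ lie in $\CC(\HH)$ for the pair $(\XX,\{0,1\})$. The embedding $k\mapsto\uu_k$ turns it into an element of $\CC(\MM)$. By Lemma~\ref{lem:reduce}, this element agrees with a measure on $\XX\times\UU$ on all quadratics with $\mathsf C=0$. Draw $(\x,\uu)$ from this measure, and then draw $k\in\{0,1\}$ with conditional mean $b(\uu)$. Since $k^2=k$, the law of $(\x,k)$ represents $\Mb$. So $\XX$ splits, and Theorem~\ref{thm:split} applies.

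Necessity in b) follows from a) and Corollary~\ref{cor:product}. For sufficiency, note that $\PP=\HH$ in both cases, and let $\Mb\in\CC(\HH)$. If $\XX$ is affinely independent, repeat the first part of the proof of Proposition~\ref{prop:suff} with arbitrary measures $\nu_i$ on $\UU$ with means $\uu_i$. This matches all moments except possibly $\Ub$.

If $\conv(\UU)$ is a simplex with vertex set $\UU'$, replace $\Ub$ by the second moment $\Ub'$ of the unique measure on $\UU'$ with mean $\bar\uu$. Jensen's inequality gives $\Ub'\succeq\Ub$. The new matrix therefore lies in $\CC(\HH)$ for $(\XX,\UU')$, which is an exact pair. In both cases Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

\begin{rem}
The application in \cite[Section 8]{gabl} has $\XX\subseteq\{-1,1\}^n$ and ball uncertainty. Unless $\XX$ is affinely independent, Theorem~\ref{thm:affine} shows that no cuts on the bilinear block give the envelope for all data, even if $\GG(\XX)$ is known exactly. Note that our statements concern the given parametrization of the uncertainty. For example, if $\mathsf C=0$, a polytope $\UU$ can be replaced by a simplex at the price of one variable per vertex.
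\end{rem}

\subsection*{Conclusion}
We have determined when a tent assembled from the hulls of the two factors, the semidefinite constraint and cuts on the bilinear block is always the concave envelope. Outside the list of Theorem~\ref{thm:main}, an exact construction needs further constraints that couple $\Psi$ with $\Xb$ or $\Ub$. For general quadratic objectives and for biaffine objectives, the classification is complete. For the intermediate class $\mathsf C=0$, we have not determined the admissible uncertainty sets when $\XX$ is a segment, or when $\XX$ is an ellipsoid or spheroid and cuts stronger than the product cuts are used.

\end{document}
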